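\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\rec}[1]{\mathsf{#1}}
\newcommand{\best}{\mathit{best}}
\newcommand{\need}{\mathit{need}}

\title{Wait-free Range Removal\\ \Large Three-Process Consensus Suffices, and a Common2 Dichotomy for Unordered Removal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

This report studies how much synchronization is needed to remove a key from a range, wait-free and linearizably. It proves that consensus among three processes suffices for any number of processes. When any key of the range may be returned, it also characterizes the families of ranges for which consensus among two processes suffices. All implementations are deterministic and may use unbounded memory. We do not bound their number of steps.

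The question comes from the ELB-trees of Bonnichsen, Karlsson and Probst~\cite{elb}, which are lock-free but not linearizable. Their Remove may fail if every matching key was absent at some moment. A linearizable Remove may fail only if at some moment every matching key was absent. To find the cost of exchanging these quantifiers, we consider \emph{containers}. A container holds a multiset of keys and comes with a family $\mathcal R$ of sets of keys, called \emph{ranges}. Ranges need not be intervals. The operations are:
\begin{itemize}
\item Insert($e$) adds a copy of $e$.
\item Remove($R$), in an \emph{unordered} container, takes out and returns some key in $R\in\mathcal R$. It returns $0$ exactly when there is none.
\item Remove($R,<$), in an \emph{ordered} container, does the same, but takes the least such key in a total order $<$ chosen by the caller.
\end{itemize}
Examples are the update operations of ELB-trees, priority queues with deletion, and tuple spaces with non-blocking removal by pattern.

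An \emph{escape sequence} is an infinite sequence of keys $e_1,e_2,\ldots$, all in one range and possibly with repetitions, such that for each $i$ some range contains $e_i$ but not $e_{i+1}$. We prove two main results, in which registers are always available:
\begin{enumerate}
\item For every $n$, every container, ordered or unordered, has a wait-free linearizable $n$-process implementation from consensus objects shared by three processes each (Theorem~\ref{three}).
\item For every $n\ge3$, an unordered container has such an implementation from consensus objects shared by two processes each if and only if it has no escape sequence (Theorem~\ref{dichotomy}).
\end{enumerate}
For the operations of ELB-trees this leads to three levels (Theorem~\ref{levels}). The published semantics can be made wait-free with two-process consensus. Linearizable Insert and Remove need exactly three-process consensus. Adding a linearizable Search requires consensus among all $n$ processes, given $n$ keys.

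Herlihy's universal construction~\cite{herlihy} implements every container, but it uses $n$-process consensus. Attiya, Casta\~neda and Hendler~\cite{ach} showed that its kind of helping needs that much even for queues and stacks. The objects that two-process consensus implements for every $n$ form the class Common2 of Afek, Weisberger and Weisman~\cite{aww}. The class contains the stack~\cite{agm} and, by a recent theorem of Dhulipala, Kripner and \v{Z}u\v{z}i\'c~\cite{dkz}, the queue. It does not contain every deterministic object of consensus number~2~\cite{aeg}. In a stack or a queue all removals ask for the same thing. In a container, a key obtained for one operation may be useless to another, and this is the difficulty addressed here.

Section 2 defines the model. Section 3 presents the algorithm behind the first result. Sections 4 and 5 prove that it is correct and wait-free. Section 6 proves the second result, Section 7 returns to ELB-trees, and Section 8 summarizes.

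\section{Definitions}

This section describes the processes, then the shared objects, and finally the representation of keys.

There are $n$ asynchronous processes $1,\ldots,n$, any of which may stop. They have unrestricted local computation and countably many base objects. Registers hold arbitrary values. A \emph{step} is an invocation, a response, or one access to a base object. The set of keys is countable and excludes $0$. Containers are initially empty.

\begin{description}
\item[Wait-free:] no operation takes infinitely many steps.
\item[Linearizable:] in every finite execution, the completed operations and some pending ones can be given points in their intervals, such that in this order they obey the sequential specification~\cite{hw}. Prefixes of linearizable executions are linearizable.
\item[$m$-consensus:] an object accessible to $m$ fixed processes, on which propose($v$) returns the first value ever proposed. A process may propose repeatedly, since it can remember the answer.
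\item[$\need(X)$:] the least $m$ such that, for every $n$, the object $X$ has a wait-free linearizable implementation from registers and $m$-consensus. Common2 consists of the objects with $\need(X)\le2$.
\end{description}

The following objects have known wait-free linearizable implementations for every $n$, so we treat them as atomic.
\begin{description}
\item[Test-and-set bit.] The first process to access the bit \emph{wins} it, and all others lose. It can be built from registers and 2-consensus~\cite{aww}.
\item[Board.] The board is a growing set of records. A \emph{post} adds one record, tagged to make it unique. A \emph{scan} returns the whole set, which we call a \emph{view}. Views are ordered by inclusion. The board is an atomic snapshot object, and can be built from registers~\cite{snap}.
\end{description}

In all our algorithms Insert($e$) just posts a new \emph{item}. An item consists of the key $e$ and a natural number that no other item has. Each item $x$ has a test-and-set bit $T[x]$. When a Remove returns an item, its caller receives the key. When it returns $\bot$, its caller receives $0$.

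An item $x$ is \emph{marked} once a record $\rec{mark}(x)$ is posted. The value $\bot$ is never marked. For a Remove($R,<$) operation $o$, let $\best_o(\sigma)$ be the least unmarked item of the view $\sigma$ with key in $R$. Ties are broken by item number, and $\best_o(\sigma)=\bot$ if there is no such item.

\section{Three-process consensus algorithm}

This section presents an algorithm for ordered containers. By fixing any order, it also implements unordered containers.

The starting point is a \emph{simple loop}, in the style of Li's lock-free queue~\cite{li}. A Remove $o$ sets $x:=\best_o(\mathrm{scan}())$ and returns if $x=\bot$. Otherwise it marks $x$, returns $x$ if it wins $T[x]$, and starts over if it loses. It may lose forever. We therefore let winners give their items to older operations. This raises three problems:
\begin{enumerate}
\item A gift must be a correct result for its receiver. Processes \emph{nominate} correct results for one another, and only nominees are given away.
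\item An operation must not both win an item and receive one. Gifts pass through \emph{gates}, which the receiver closes before it competes for an item. Until it starts a new round, only the winner of that item may use the next gate.
\item Several donors may pass the gates. They play a tournament, and the receiver must learn the result even if they stop. This is the only use of 3-consensus.
\end{enumerate}

A Remove makes a sequence of \emph{requests}, and each request has a sequence of \emph{rounds}. A request $u$ carries its owner and the age and argument of its operation $o$. We write $\best_u$ for $\best_o$. Ages are pairs, computed in line 1 below. Distinct operations have distinct ages, and the lexicographically smaller age is \emph{older}. Among requests of one operation, the earlier is older. In a given view:
\begin{description}
\item[$u$ is open] if it has a round, and no target is posted for its last round.
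\item[$x$ is a nominee of $u$] if $\rec{nominee}(u,x)$ is posted. It is \emph{live} if it is unmarked. We allow $x=\bot$.
\item[$u$ is served] if $\rec{served}(u)$ is posted.
\item[$u$ wants $x$] if $x$ is a nominee of $u$, $u$ is not served, and either $u$ is open or $x$ is the target of its last round.
\end{description}

Let $u$ have owner $b$. For each $j\ge1$ and $r\ne b$ there is a 2-consensus object $G[u,j,r]$ shared by $b$ and $r$. For fixed $j$ these objects form \emph{gate $j$} of $u$. For each pair $\{r,s\}$ of processes other than $b$ there is a 3-consensus object $M[u,\{r,s\}]$ shared by $r$, $s$ and $b$. The code for process $p$ follows.

\begin{tabbing}
000\=00\=00\=00\=00\=\kill
\textbf{Remove}($R,<$)\\
1\>$\mathit{age}:=(|\mathrm{scan}()|,p)$\\
2\>\textbf{loop}\\
3\>\>$u:=$ a new request\\
4\>\>\textbf{for} $j:=1,2,\ldots$\\
5\>\>\>post $\rec{round}(u,j)$\\
6\>\>\>\textbf{repeat} $\sigma:=$ Nominate() \textbf{until} $u$ is served or has a live nominee in $\sigma$\\
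7\>\>\>$x:=$ a live nominee of $u$ in $\sigma$, or $\bot$ if there is none\\
8\>\>\>post $\rec{target}(u,j,x)$\\
9\>\>\>$A:=$ Close($u,j$)\\
10\>\>\>\textbf{if} $A\ne\emptyset$\\
11\>\>\>\>$A:=A\,\cup$ Close($u,j+1$)\\
12\>\>\>\>call Play($u,r$) for all $(r,y)\in A$; \textbf{return} the $y$ whose call gave true\\
13\>\>\>\textbf{if} $x=\bot$ \textbf{return} $\bot$\\
14\>\>\>post $\rec{mark}(x)$; $\tau:=\mathrm{scan}()$\\
15\>\>\>$v:=$ the oldest among $u$ and the requests of other processes that want $x$ in $\tau$\\
16\>\>\>post $\rec{bid}(x,p,v)$\\
17\>\>\>\textbf{if} $p$ wins $T[x]$, leave the \textbf{for} loop\\
18\>\>\>\textbf{if} every $\rec{bid}(x,r,v')$ in scan() with $r\ne p$ has $v'=u$, \textbf{return} $x$\\
19\>\>\textbf{if} $v=u$ \textbf{or not} Give($v$, the last round of $v$ in $\tau$, $x$), \textbf{return} $x$\\[1.5ex]
\textbf{Nominate}()\\
\>\textbf{do} $n+1$ times\\
\>\>$\sigma:=\mathrm{scan}()$\\
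\>\>\textbf{for} each open $v$ without a live nominee in $\sigma$, post $\rec{nominee}(v,\best_v(\sigma))$\\
\>\textbf{return} $\sigma$\\[1.5ex]
\textbf{Close}($u,j$)\\
\>\textbf{for} each $r\ne p$, $y_r:=G[u,j,r]$.propose(\textit{closed})\\
\>\textbf{return} $\{(r,y_r)\mid y_r\ne\textit{closed}\}$\\[1.5ex]
\textbf{Give}($v,i,x$)\\
\>$y:=G[v,i,p]$.propose($x$)\\
\>\textbf{if} $y\ne x$ \textbf{and} $\rec{target}(v,i,x)\in\mathrm{scan}()$, $y:=G[v,i+1,p]$.propose($x$)\\
\>\textbf{if} $y\ne x$ \textbf{return} false\\
\>post $\rec{served}(v)$; \textbf{return} Play($v,p$)\\[1.5ex]
\textbf{Play}($u,r$)\\
\>\textbf{for} each process $s$ other than $r$ and the owner of $u$, in increasing order\\
\>\>\textbf{if} $M[u,\{r,s\}]$.propose($r$) $\ne r$, \textbf{return} false\\
\>\textbf{return} true
\end{tabbing}

We say that $\rec{bid}(x,p,v)$ \emph{names} $v$. A request $u$ \emph{admits} $(r,y)$ if some $G[u,j,r]$ decides the item $y$. Two facts follow directly from the code. A process bids at most once for each item, since it never finds the item live after marking it. A request admits each process at most once, since the request is served in all later views $\tau$ of that process.

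\section{Correctness}

This section proves that finite executions without pending operations are linearizable. We call such executions \emph{complete}. We start with a sufficient condition, and then account for the items that are given away.

\begin{lemma}\label{criterion}
A complete execution is linearizable if:
\begin{enumerate}
\item[(a)] every Remove $o$ returns $\best_o(\sigma_o)$, for a view $\sigma_o$ scanned by some process during $o$;
\item[(b)] no item is returned twice; and
\item[(c)] every marked item is returned.
\end{enumerate}
\end{lemma}
\begin{proof}
Place each Insert at its post and each Remove $o$ at the scan of $\sigma_o$. Order Removes placed at the same scan arbitrarily. By (c), an item marked in $\sigma_o$ is returned by some $o'$. It is unmarked in $\sigma_{o'}$, so $o'$ is placed before $o$. Hence every item present at the point of $o$ is an unmarked item of $\sigma_o$. If $o$ returns $\bot$, its range is therefore empty. Otherwise its item has been inserted, is still present by (b), and is least in the range.
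\end{proof}

Play is a pairwise tournament of the kind used to build test-and-set from 2-consensus~\cite{aww}. The third port lets the owner act for any participant.

\begin{lemma}\label{play}
Fix a request $u$ in a complete execution. All calls of Play($u,r$) with the same $r$ give the same result. If there are any calls of Play for $u$, the result is true for exactly one of the $r$ for which it is called.
\end{lemma}
\begin{proof}
Calls with the same $r$ follow the same decisions. The result cannot be true for both $r$ and $s$, because $M[u,\{r,s\}]$ decides only one of them.

Order the pairs by their larger member, and then by their smaller member. Each call visits its pairs in this order. Suppose that all calls fail, and choose the call Play($u,r$) that fails at the latest pair $\{r,s\}$. The decision there is $s$. So a call Play($u,s$) reached and passed this pair. It fails at a later pair, a contradiction.
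\end{proof}

\begin{lemma}\label{gates}
While $j$ is the last round of $u$, nobody is admitted at a gate of $u$ other than $j$ and $j+1$. At gate $j+1$, only the winner of the posted target of round $j$ can be admitted. If the owner reaches line 13, then $x$ is a live nominee of $u$ in $\sigma$.
\end{lemma}
\begin{proof}
The owner found $A=\emptyset$ in each earlier round, so all objects of the gates below $j$ decided \textit{closed}. Give uses gate $i$ only if round $i$ has been posted, or if its caller won the posted target of round $i-1$. This proves the first two claims. If $u$ is served in $\sigma$, somebody was admitted before the target of round $j$ was posted, and hence at gate $j$. Then $A\ne\emptyset$ and line 13 is not reached. So line 6 ended with a live nominee.
\end{proof}

\begin{lemma}\label{account}
Let $u$ be a request in a complete execution. If $u$ ends by returning $y$ in line 12 or 18, exactly one call Give($u,\cdot,\cdot$) returns true, and its item is $y$. Otherwise no such call returns true.
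\end{lemma}
\begin{proof}
Let $j$ be the last round of $u$, and $x$ its target. We use Lemma~\ref{gates} throughout.

In line 12, the owner has learned all decisions of gates $j$ and $j+1$. So $A$ consists of all pairs that $u$ ever admits. Play($u,r$) is called exactly for the admitted processes $r$, both by the owner and by $r$. Lemma~\ref{play} gives the claim.

In the other cases gate $j$ admits nobody, so only the winner of $T[x]$ can be admitted. In line 13 there is no such winner. If $u$ ends through line 17, the winner is the owner, which never calls Give for its own requests.

It remains to consider line 18. The winner $r$ of $T[x]$ posted its bid before the owner lost. The owner saw that bid, so it names $u$. Since $x$ is unmarked in $\sigma$, process $r$ executed line 14 after the scan of $\sigma$. It therefore saw round $j$, and calls Give($u,j,x$). At gate $j$ it receives \textit{closed}. The target was posted before that gate was closed, so $r$ goes on to gate $j+1$, which the owner never closes. Thus $(r,x)$ is the only admitted pair, and the call returns true by Lemma~\ref{play}.
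\end{proof}

\begin{theorem}\label{correct}
Every complete execution of the algorithm is linearizable.
\end{theorem}
\begin{proof}
We check Lemma~\ref{criterion}. Each marked item $x$ has exactly one winner. Either the winner returns $x$ in line 19, or it passes $x$ to a single call of Give that returns true. By Lemma~\ref{account}, these calls correspond one to one, with the same items, to the returns in lines 12 and 18. This proves (b) and (c).

The result of an operation $o$ is a nominee of one of its requests, posted before $o$ returns. For lines 13, 18 and 19 this is Lemma~\ref{gates}. For line 12 it holds because the donor saw that the request wanted the item. A nominee equals $\best_o(\sigma')$ for a view $\sigma'$ that contains a round of the request. That view was scanned during $o$, which proves (a).
\end{proof}

The next section shows that every finite execution can be completed.

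\section{Wait-freedom}

This section proves that no operation starves. We first show that nominations keep up with marks, using the nesting argument of atomic snapshots~\cite{snap}. We then show that requests which have stopped attract only finitely many bids.

\begin{lemma}\label{nominate}
If $v$ is open throughout a completed call of Nominate, then $v$ has a live nominee at some moment of the call.
\end{lemma}
\begin{proof}
Take a shortest call for which this fails. After each of its first $n$ scans, the caller nominates a value for $v$ that was unmarked in that scan. The value is not live in the next scan, so it was marked in between. Hence the other $n-1$ processes post at least $n$ marks during the call, and one of them posts two. Between these two marks it completes a call of Nominate in line 6. That call is a shorter counterexample.
\end{proof}

For the next two lemmas, fix an execution in which some operation takes infinitely many steps. Only finitely many operations are older than a given one, so there is an oldest such operation $o$. It completes infinitely many calls of Nominate. Fix a time $t_0$ after which no operation older than $o$ takes a step, and after which only processes with infinitely many steps take steps.

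Call a request \emph{senior} if it belongs to $o$ or to an older operation. Only finitely many requests are older than a given senior request, and each of them has finitely many rounds. Call a request \emph{quiet} if only finitely many bids name it.

\begin{lemma}\label{settle}
Let $v$ be a senior request with a last round $i$ that never gets a target. If all older requests are quiet, then $v$ is eventually served, or gets a nominee that is never marked.
\end{lemma}
\begin{proof}
Suppose that neither happens. By Lemma~\ref{nominate}, $v$ has live nominees at arbitrarily late times. Take a nominee $x$ that is live after $t_0$, after round $i$ is posted, and after the last bid naming an older request.

The item $x$ is later marked, and some process $r$ wins $T[x]$. This is not the owner of $v$, which never passes line 8 again. By the choice of $t_0$, the operation of $r$ is younger than that of $v$. In the view $\tau$ of $r$, the request $v$ wants $x$. No older request is named any more, so $r$ names $v$ and calls Give($v,i,x$). The owner never closes gate $i$. Hence $G[v,i,r]$ decides an item proposed by $r$, and $r$ posts $\rec{served}(v)$, a contradiction.
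\end{proof}

\begin{lemma}\label{quiet}
Every senior request with finitely many rounds is quiet.
\end{lemma}
\begin{proof}
Let $v$ be such a request. By induction, all older requests are quiet. The owner of $v$ names it at most once per round. Other processes name $v$ only in bids for items that $v$ wants, and each item gets at most $n$ bids. So it suffices to show that $v$ only ever wants finitely many items.

At any time $v$ has finitely many nominees. If $v$ becomes served, or its last round gets a target, it wants at most one item from then on. Otherwise Lemma~\ref{settle} gives it a nominee that stays live. Once that nominee is posted, each process posts at most one more nominee for $v$.
\end{proof}

\begin{theorem}\label{three}
For every $n$, every ordered or unordered container has a wait-free linearizable $n$-process implementation from registers and 3-consensus.
\end{theorem}
\begin{proof}
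Suppose that the algorithm is not wait-free, and take $o$ and $t_0$ as above. The operation $o$ starts a further request only after naming a request of an older operation. By Lemma~\ref{quiet} this happens finitely often. So $o$ has a last request $u$, and all older requests are quiet.

If $u$ has a last round, $o$ repeats line 6 forever, contrary to Lemma~\ref{settle}. So $u$ has infinitely many rounds. All its gates admit nobody, and it is never served.

Take a round that starts after $t_0$ and after the last bid naming a request older than $u$. The round reaches line 18, with a target $x$ that is a live nominee in $\sigma$. From the scan of $\sigma$ until the scan in line 18, $u$ wants $x$. Any other process whose bid for $x$ appears in the latter scan executed line 14 in this period. Its operation is younger than $o$, so it named $u$. Hence $o$ returns in line 18, a contradiction.

Every finite execution therefore extends to a complete one, and Theorem~\ref{correct} gives linearizability.
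\end{proof}

Containers cannot in turn implement 3-consensus. The simple loop of Section 3 satisfies Lemma~\ref{criterion}, and it terminates whenever only finitely many items are inserted. By K\"onig's lemma, a wait-free binary consensus protocol performs boundedly many operations, so its containers can be replaced by simple loops. These use only registers and 2-consensus, which cannot solve consensus for three processes~\cite{herlihy}. The next section shows that the third port can nevertheless be necessary.

\section{Two-process consensus}

This section determines which unordered containers are in Common2. We give an algorithm for families without an escape sequence, and then a lower bound for all other families.

Write $e\preceq f$ if every range that contains $f$ also contains $e$. This preorder is familiar from set systems of VC dimension one~\cite{bendavid}. Write $e\prec f$ if $e\preceq f$ but not $f\preceq e$. Call $e$ and $f$ \emph{equivalent} if both hold, and \emph{incomparable} if neither holds.

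\begin{lemma}\label{shape}
A range contains an escape sequence if and only if it contains two incomparable keys or an infinite chain $e_1\prec e_2\prec\cdots$.
\end{lemma}
\begin{proof}
The condition on an escape sequence is $e_{i+1}\not\preceq e_i$ for all $i$. A chain satisfies it, and so does an alternation of two incomparable keys. If all keys of the range are comparable, the condition says $e_i\prec e_{i+1}$.
\end{proof}

Assume first that there is no escape sequence. Say that item $x$ \emph{precedes} item $y$ if the key of $x$ is $\prec$ the key of $y$, or if the keys are equivalent and $x$ has the larger number. This is a strict partial order. If $y$ has its key in $R$, so does every item that precedes $y$. By Lemma~\ref{shape}, the items with keys in one range are totally ordered and contain no infinite increasing sequence.

The following algorithm tries the items in this order. On equivalent keys it resembles the downward scan of the Common2 stack~\cite{agm}. In addition, a loser adopts the latest view of its competitors. Here ``first'' gives $\bot$ if there is no such item.

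\begin{tabbing}
000\=00\=00\=\kill
\textbf{Remove}($R$)\\
\>post $\rec{start}$; $\sigma:=\mathrm{scan}()$; $x:=$ the first item of $\sigma$ with key in $R$\\
\>\textbf{while} $x\ne\bot$\\
\>\>post $\rec{try}(x,\sigma)$\\
\>\>\textbf{if} the caller wins $T[x]$, \textbf{return} $x$\\
\>\>$\sigma:=$ the largest $\sigma'$ such that $\rec{try}(x,\sigma')\in\mathrm{scan}()$\\
\>\>$x:=$ the first item of $\sigma$ after $x$ with key in $R$\\
\>\textbf{return} $\bot$
\end{tabbing}

Call an item \emph{gone by $\sigma$} if it has been won by an operation whose view at that time was contained in $\sigma$.

\begin{lemma}\label{gone}
Whenever the loop condition is tested, every item of $\sigma$ that precedes $x$ is gone by $\sigma$. If $x=\bot$, every item of $\sigma$ with key in $R$ is gone by $\sigma$.
\end{lemma}
\begin{proof}
We use induction on time, over all operations. At the first test of an operation there are no such items. Suppose that an operation loses $x$ and adopts $\sigma'$. The poster of $\rec{try}(x,\sigma')$ passed an earlier test with these values. So the items of $\sigma'$ that precede $x$ are gone by $\sigma'$; this statement does not depend on the poster's range. The winner of $T[x]$ posted its view before winning, so that view is contained in $\sigma'$, and $x$ is gone by $\sigma'$ too. The new value of $x$ is the next item of $\sigma'$ in the range, which proves the claim.
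\end{proof}

\begin{lemma}\label{easy}
If there is no escape sequence, this algorithm is wait-free and linearizable.
\end{lemma}
\begin{proof}
The values of $x$ increase within one range, so the loop ends.

Consider a complete execution. Place each Insert at its post. Place each Remove just after the post that made the board equal to its final view. This view contains the operation's $\rec{start}$ record, so the point lies in its interval. Among Removes with the same final view, place the successful ones first. A successful Remove takes an item of its view that nobody else takes. At a failing Remove the range is empty, by Lemma~\ref{gone}.
\end{proof}

Now assume that a range $R$ contains an escape sequence. The lower bound is a valency argument~\cite{flp,herlihy}. As in the work of Imbs, Raynal and Taubenfeld~\cite{irt}, it tracks the steps of one distinguished process.

We use three processes. Process $p$ performs a single Remove($R$), and the other two are \emph{helpers}. The \emph{history} is the sequence of the helpers' invocations and responses. A \emph{workload} specifies, as a function of the history, which operations an idle helper may invoke, and gives each of them a \emph{colour}. Inserts of the same key get the same colour, which is also the colour of that key. An execution is \emph{legal} if it begins with a fixed Insert, run alone to completion, and obeys the workload.

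\begin{lemma}\label{workload}
There is a workload whose legal executions have the following properties.
\begin{enumerate}
\item[(a)] In every linearization, a helper's Remove takes only a key of its own colour.
\item[(b)] Process $p$ never returns $0$.
\item[(c)] There are two legal executions in which $p$ returns keys of different colours.
\item[(d)] Let $r$ be a helper, and let $c\ne c'$ be colours of Inserts invoked so far. For some $w\in\{c,c'\}$, the other helper has no pending operation of colour $w$, and $r$ has a legal solo run ending in a Remove that returns $0$ and whose range contains all keys of colour $w$. The choice of $w$ and the invocations of $r$ depend only on $c$, $c'$ and the history.
\end{enumerate}
\end{lemma}
\begin{proof}
We follow the two cases of Lemma~\ref{shape}.

\emph{Incomparable keys $e,f\in R$.} Choose a range $R_e$ that contains $e$ but not $f$, and a range $R_f$ that contains $f$ but not $e$. For $k\in\{e,f\}$, the operations Insert($k$) and Remove($R_k$) have colour $k$. The first operation is Insert($e$). The \emph{surplus} of $k$ is the number of completed Inserts of $k$, minus the number of Removes of colour $k$ that are pending or have returned $k$. Inserts are always allowed. A Remove is allowed if some key still has positive surplus after its invocation.

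Property (a) is immediate. Some key always has positive surplus, and so some key is present at the linearization point of $p$. This gives (b). For (d), choose a colour $w$ in which the other helper has no pending operation. Helper $r$ finishes its own operation, inserts the other key until its surplus is positive, and repeats Remove($R_w$) until it gets $0$. For (c), $p$ returns $e$ if it runs at once, and $f$ if a helper first inserts $f$ and removes $e$.

\emph{A chain $e_1\prec e_2\prec\cdots$ in $R$.} Choose a range $R_i$ that contains $e_i$ but not $e_{i+1}$. Then $e_j\in R_i$ exactly when $j\le i$. The $i$th Insert to be invoked inserts $e_i$. If another Insert is pending, it gets the colour of that Insert. Otherwise it gets the next unused colour from $1,2,\ldots$. So once a larger colour is in use, all Inserts of colour $c$ have completed and there will be no more. A Remove of colour $c$ has range $R_i$, where $e_i$ is the last key of colour $c$. It is allowed if an Insert of a larger colour has completed, and either $c=1$ or a Remove of colour $c-1$ has returned $0$.

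After a Remove of colour $c-1$ returns $0$, all keys of colours below $c$ are absent forever. This gives (a). At any time, consider the largest colour with a completed Insert. No Remove of that colour has been invoked, which gives (b). For (d), if the other helper has a pending Insert, its colour is the largest in use, and we take $w=\min(c,c')$. Otherwise we take any $w\in\{c,c'\}$ in which it has no pending Remove. Helper $r$ finishes its own operation and performs one Insert, whose colour exceeds $w$ in either case. For each colour $1,\ldots,w$ in turn, it then repeats Removes until it gets $0$. For (c), $p$ returns $e_1$ if it runs at once, and $e_2$ if a helper first inserts $e_2$ and removes $e_1$.
\end{proof}

\begin{lemma}\label{hard}
If there is an escape sequence and $n\ge3$, the unordered container has no wait-free linearizable implementation from registers and 2-consensus.
\end{lemma}
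\begin{proof}
Suppose that it has one. Call a finite legal execution \emph{$c$-valent} if $p$ returns colour $c$ in every legal extension in which it returns. Call it \emph{undecided} if there is no such $c$. By (c), the initial Insert is undecided.

There is an undecided $\alpha$ such that, for every legal continuation $\beta$ by the helpers alone, one more step of $p$ gives an execution $\alpha\beta p$ that is not undecided. Otherwise $p$ could take infinitely many steps without returning. Let $\alpha p$ be $c$-valent. Since $\alpha$ is undecided, some $\alpha\beta p$ has another valency. Take $\beta$ shortest, and let its last step be by helper $q$. This gives an execution $\gamma$ such that $\gamma p$ and $\gamma pq$ are $c$-valent, while $\gamma qp$ is $c'$-valent with $c'\ne c$. Let $r$ be the other helper.

Put $\alpha_2=\gamma qp$. Put $\alpha_1=\gamma p$ if the steps of $p$ and $q$ write the same register, and $\alpha_1=\gamma pq$ otherwise. The two executions have the same history and the same state of $r$. They also leave all base objects in the same state, unless both steps access one 2-consensus object. Such an object is not accessible to $r$. So $r$, running alone, behaves identically after $\alpha_1$ and $\alpha_2$.

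Process $p$ can finish alone after either execution, so $c$ and $c'$ are colours of Inserts already invoked. Extend both executions by the solo run of $r$ from (d), and then let $p$ finish. Let $d$ be the number of Inserts of colour $w$, minus the number of helper Removes that returned a key of colour $w$. This number is the same in both executions.

In any linearization, all Inserts of colour $w$ precede the last Remove of $r$, and no key of colour $w$ remains at that Remove. By (a) and (d), a pending operation of $q$ neither adds nor takes such a key. Hence $d=1$ if $p$ returns colour $w$, and $d=0$ otherwise. Exactly one of $c$ and $c'$ equals $w$, a contradiction.
\end{proof}

\begin{theorem}\label{dichotomy}
Let $X$ be the unordered container over $\mathcal R$, and let $n\ge3$. Then $X$ has a wait-free linearizable $n$-process implementation from registers and 2-consensus if and only if $\mathcal R$ has no escape sequence. If $\mathcal R$ has one, then $\need(X)=3$, and the same holds for every ordered container over $\mathcal R$.
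\end{theorem}
\begin{proof}
Combine Lemmas~\ref{easy} and~\ref{hard} with Theorem~\ref{three}. An ordered container implements the unordered one, so it inherits the lower bound.
\end{proof}

A finite family has no infinite chain. Its unordered container is therefore outside Common2 exactly when three ranges meet some pair of keys $\{e,f\}$ in $\{e\}$, $\{f\}$ and $\{e,f\}$.

Infinite families are not determined by their finite parts. Take the positive integers as keys. The unordered container over the rays $[a,\infty)$ is in Common2, and so is the one over the bounded prefixes $[1,b]$. Adding the range $[1,\infty)$ to the prefixes makes 3-consensus necessary, although every finite subfamily stays in Common2.

\section{ELB-trees}

This section applies the results to the operations of~\cite{elb}. Keys are integers in $(0,2^{63})$, ranges are intervals, and Remove prefers the smallest key. Search returns a matching key without taking it. That report specifies Insert only for absent keys, so we assume that Insert($e$) is invoked only when $e$ is absent and no other Insert($e$) is pending.

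The semantics of~\cite{elb} refer to a set of keys that changes atomically. Let $O$ be the keys present throughout an operation, and $U$ the keys present at some moment of it. A Search or Remove returns $0$ only if no key of $O$ matches. Otherwise it returns a matching key of $U$. For Remove, this key is no larger than any matching key of $O$.

\begin{theorem}\label{levels}
Let $3\le n<2^{63}$. The following hold for wait-free $n$-process implementations from registers and consensus objects.
\begin{enumerate}
\item[(a)] For Insert, Remove and Search with the semantics of~\cite{elb}, 2-consensus suffices.
\item[(b)] For linearizable Insert and Remove, 3-consensus suffices and 2-consensus does not.
\item[(c)] For linearizable Insert, Remove and Search, $n$-consensus suffices and $(n-1)$-consensus does not.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let the set consist of the keys of the unmarked items. Search answers from one scan. Remove scans once and goes through the unmarked matching items of that view in increasing order. It marks each item and tries its bit. It returns the first item it wins, or $0$ if it wins none. The first mark of an item falls within the interval of every operation that tries it. So the returned key is in $U$ and leaves the set during the operation, and no key passed over is in $O$. Every key of $O$ is unmarked in the view, which gives the remaining conditions.

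(b) Theorem~\ref{three} gives the upper bound. For the lower bound we adapt the first workload of Lemma~\ref{workload} to avoid duplicates. Use the keys $1,2,3$, with $R=[1,3]$ and $R_k=[k,k]$. Allow Insert($k$) only if no Insert($k$) is pending and helpers have returned $k$ as often as it was inserted. Properties (a)--(c) are unchanged. For (d), take a key $z$ that differs from $w$ and from the colour of the other helper's pending operation. Once $r$ has finished its own operation, either $z$ has positive surplus, or Insert($z$) is allowed and makes it positive. Lemma~\ref{hard} now applies.

(c) The upper bound is the universal construction, and the lower bound follows Herlihy's argument for queues with peek~\cite{herlihy}. Suppose that processes $1,\ldots,m-1$ can solve consensus. Take a set initialized to $\{m\}$. Each process $i<m$ writes the agreed value to a register and performs Insert($i$). Process $m$ writes its input to another register and performs Remove($1,m$). Everybody then searches for $m$. All find it absent if the Remove came first, and all find it present otherwise. They decide the value in the corresponding register. By induction the object solves consensus for $n$ processes, which $(n-1)$-consensus cannot do.
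\end{proof}

\section{Conclusion}

This report has shown that no container needs consensus among more than three processes, however many processes share it. For the unordered container $X$ over a family $\mathcal R$, the requirement is:
\[
\need(X)\ \left\{
\begin{array}{ll}
\le 2 & :\ \mathcal R\text{ has no escape sequence},\\
=3 & :\ \mathcal R\text{ has an escape sequence}.
\end{array}\right.
\]
The second line also holds for ordered containers, and it covers linearizable Insert and Remove for ELB-trees. The first line is proved only for unordered containers. We have not determined which ordered containers without an escape sequence are in Common2.

\end{document}
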